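# A Sharp Threshold and the Exact Deterministic Convergence Factor for Minimum Norm Least Squares When the Preconditioner Misses a Bounded Number of Null Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a rank deficient least squares problem with matrix $B$ and a positive semidefinite preconditioner $Q$ such that $\mathcal N(Q)\subseteq\mathcal N(B)$. Let the nonzero eigenvalues of $Q^\dagger B^TB$ lie in $[1,\kappa]$, $\kappa>1$, and those of $Q$ in $[1,w]$. The optimal USSOR method has the factor $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, but its limit need not have minimum norm. We determine the best worst-case convergence factor for the minimum norm solution when $\mathcal N(Q)$ has codimension at most $d$ in $\mathcal N(B)$, for any fixed $d\ge1$. The optimum is over all deterministic methods using one product with each of $B$ and $B^T$ per step. Arithmetic is exact, operations with $Q$ are free, and the dimension is unrestricted. For $w\le2-1/\kappa$ the factor is $\rho(\kappa w)$, and it is optimal to discard the preconditioner. For $w\ge2-1/\kappa$ it is $\sqrt{\rho(\kappa-(\kappa-1)/w)}$, and a new method attains it.

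*2020 Mathematics Subject Classification.* Primary 65F10; Secondary 15A09, 65F20, 68Q17.

*Keywords.* Optimal convergence factor, minimum norm solution, rank deficient, USSOR method, lower bound.

## 1. Introduction

Let $B\in\mathbb R^{m\times n}$ be possibly rank deficient and let $q\in\mathbb R^m$. Among the solutions of

$$\min_{y\in\mathbb R^n}\|q-By\|,\tag{1}$$

the one of least Euclidean norm is $y_*=B^\dagger q$. We write $\mathcal N$, $\mathcal R$ and $\sigma$ for null space, range and spectrum.

Let $Q$ be a symmetric positive semidefinite approximation of $B^TB$ with $\mathcal N(Q)\subseteq\mathcal N(B)$. After scaling $B$ and $Q$, we describe it by three numbers $\kappa>1$, $w\ge1$ and $d$:

$$\sigma(Q^\dagger B^TB)\subseteq\{0\}\cup[1,\kappa],\qquad \sigma(Q)\subseteq\{0\}\cup[1,w],\qquad \dim\mathcal N(B)-\dim\mathcal N(Q)\le d.\tag{2}$$

Let $\mathcal C(\kappa,w,d)$ be the class of all such problems $(B,Q,q)$, of all sizes, and put $\rho(x)=(\sqrt x-1)/(\sqrt x+1)$.

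Relaxation methods for the rank deficient problem go back to Miller and Neumann [8]. Xu and Zhang [15] optimized the unsymmetric SOR (USSOR) method and obtained the factor $\rho(\kappa)$, whatever $w$ and $d$ are. Several other block relaxation methods have the same optimum, see [2, 5]. This factor measures convergence to *some* solution of (1). When $d\ge1$, preconditioned iterations generally select a solution of least weighted norm, see [6, 7, 10]. Björck and Elfving [1] reach $y_*$ by a two-stage procedure.

Lower bounds for nonsingular systems are due to Nemirovsky and Yudin [11] for deterministic methods; see [3, 4, 13] for randomized ones. Computing $y_*$ is also a strongly convex problem with linear constraints. For that larger class, with no restriction on the null space, Salim et al. [12] showed that the optimal number of products for first-order methods has order $\sqrt{\kappa w}\log(1/\epsilon)$. None of these results gives the best factor on $\mathcal C(\kappa,w,d)$.

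In this note we determine how much of the factor $\rho(\kappa)$ can be kept when the limit must be $y_*$. We allow every deterministic method, and count only products with $B$ and $B^T$. For each fixed $d\ge1$, the best worst-case factor is

$$\lambda(\kappa,w)=\begin{cases}\rho(\kappa w), & 1\le w\le 2-1/\kappa,\\[1mm] \sqrt{\rho\big(\kappa-(\kappa-1)/w\big)}, & w\ge 2-1/\kappa.\end{cases}\tag{3}$$

Thus, in the worst case, one missed null vector already rules out the factor $\rho(\kappa)$ whenever $w>1$. Below the threshold $w=2-1/\kappa$, it removes the whole benefit of the preconditioner. Above the threshold, the optimum is strictly better than both the unpreconditioned factor $\rho(\kappa w)$ and the factor $\sqrt{\rho(\kappa)}$ of two consecutive preconditioned solves.

Some of the tools are classical. The construction of an iteration from a generating function and a conformal map follows Niethammer and Varga [9]. Lemma 3.3 is a positivity argument of the kind used in robust control, whose link with optimal iterations is described in [14]. Lemma 3.5 is a version of the resisting oracle of [11]. The pole count in Lemma 3.7 is the usual McMillan degree bound of linear systems theory. The new ingredients are the matrix function (7), the example in Lemma 3.6, and the determinant argument which shows that they match.

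Section 2 presents the method. Section 3 proves its convergence and the matching lower bound. Section 4 gives two examples, one of which shows that parameters fixed in advance cannot attain (3) above the threshold.

## 2. The method

Define

$$c=\frac{(\kappa w+1)^2}{4\kappa w}\ \ \text{ if } w\le2-\frac1\kappa,\qquad c=\kappa-\frac{\kappa-1}{w}\ \ \text{ if } w\ge2-\frac1\kappa.\tag{4}$$

The two expressions agree at the threshold. In both cases $c>1$, and $\lambda=\lambda(\kappa,w)$ satisfies $\lambda^2=\rho(c)$.

Since $\mathcal R(B^T)\subseteq\mathcal R(Q)$, we may work in $\mathcal R(Q)$, where $Q$ is invertible. There put

$$W=Q^{-1},\qquad H=W^{1/2}B^TBW^{1/2},\qquad h=W^{1/2}B^Tq.$$

Then $\sigma(W)\subseteq[1/w,1]$, $\sigma(H)\subseteq\{0\}\cup[1,\kappa]$, $\dim\mathcal N(H)\le d$ and $h\in\mathcal R(H)$. From $BWB^T\preceq BB^T\preceq wBWB^T$ we get

$$\sigma(B^TB)\subseteq\{0\}\cup[1,\kappa w].\tag{5}$$

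If $w\le2-1/\kappa$, we apply the Chebyshev iteration for $[1,\kappa w]$ to $B^TBy=B^Tq$, starting from zero. Its iterates lie in $\mathcal R(B^T)$, and its error after $k$ steps is at most $2\rho(\kappa w)^k\|y_*\|$.

Now let $w\ge2-1/\kappa$. Put

$$\eta=\sqrt{1-1/c},\qquad \phi_\pm=\kappa(1\pm\eta),\qquad \Gamma=\kappa\Big[I+\frac{1+\eta}{\eta}(\kappa-1)(I-W)\Big]^{-1}.\tag{6}$$

Then $\eta=2\lambda/(1+\lambda^2)$. The condition $w\ge2-1/\kappa$ is equivalent to $c\ge\kappa^2/(2\kappa-1)$, and hence to $\phi_-\le1$. Since $(\kappa-1)(1-1/w)=c-1=\eta^2/(1-\eta^2)$, we also have $\sigma(\Gamma)\subseteq[\phi_-,\kappa]$.

For $|\zeta|<1/\lambda$ define

$$\phi=\phi(\zeta)=\kappa-\frac{\kappa\eta}{2}\Big(\lambda\zeta+\frac1{\lambda\zeta}\Big),\qquad F(\zeta)=\frac{\phi-1}{\phi-\phi_+}\big(\phi I-(1+\eta)\Gamma\big)(\phi I-\Gamma)^{-1}.\tag{7}$$

The function $\phi$ omits $[\phi_-,\phi_+]$, and $\phi(0)=\infty$, $\phi(1)=0$, $\phi'(1)=\kappa/\sqrt c$. Hence $F$ is analytic in this disc. Write $F=I+\sum_{j\ge1}F_j\zeta^j$. The real matrices $F_j$ depend only on $Q$, $\kappa$ and $w$.

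The method first computes

$$p_j=-\frac1{\kappa-1}\Big[F_jh+\sum_{i=1}^{j-1}F_{j-i}(\kappa p_i-Hp_i)\Big]\quad\text{and}\quad Hp_j,\qquad j=1,\dots,k.\tag{8}$$

It then solves

$$\min\big\{\|h-Hz\|^2+\|Wz-Hx\|^2:\ z,x\in\operatorname{span}(p_1,\dots,p_k)\big\}\tag{9}$$

and returns $y_k=W^{-1/2}Hx$. Problem (9) needs no further products, so the method uses $k$ products with $B$ and $k+1$ with $B^T$. It does not need to know $d$.

For a real symmetric matrix $S$, let

$$T_S(\zeta)=(S-I)+F(\zeta)(\kappa I-S).$$

Then $T_S(0)=(\kappa-1)I$, and (8) says that $P(\zeta)=\sum_{j\ge1}p_j\zeta^j$ is the unique power series satisfying

$$T_HP=(I-F)h.\tag{10}$$

## 3. The optimal convergence factor

A *method of cost $k$* is a deterministic procedure which is given $\kappa,w,d,Q,q$ and returns a vector $y$. It accesses $B$ through at most $k$ products with $B$ and at most $k$ with $B^T$, applied to adaptively chosen vectors. All other computation is exact and free. One USSOR step uses one product of each kind.

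Let $E_k(\kappa,w,d)$ be the infimum of the numbers $E$ for which some method of cost $k$ satisfies

$$\|y-B^\dagger q\|\le E\|B^\dagger q\|\qquad\text{for all }(B,Q,q)\in\mathcal C(\kappa,w,d).\tag{11}$$

For comparison we recall the result of Xu and Zhang.

**Theorem 3.1.** ([15, Remark 3.3 and Theorem 3.7]) *Let $Q$ be symmetric positive semidefinite with $\mathcal N(Q)\subseteq\mathcal N(B)$, and let $\mu_{\min},\mu_{\max}$ be the extreme nonzero eigenvalues of $Q^\dagger B^TB$. Over relaxation parameters $\omega_1,\omega_2<1$ in the semi-convergence region of [15], the optimal pseudo-spectral radius of USSOR is $\rho(\mu_{\max}/\mu_{\min})$.*

**Remark 3.2.** Started from zero, USSOR keeps $y$ in $\mathcal R(Q^\dagger B^T)$. For $d=0$ this space is $\mathcal R(B^T)$, so the limit is $y_*$. For $d\ge1$ the two spaces generally differ.

We need five lemmas. The first two give the upper bound.

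**Lemma 3.3.** *Let $w\ge2-1/\kappa$ and $1<R<1/\lambda$.*

*(a) There is $C=C(\kappa,w,R)$ such that $T_S(\zeta)$ is invertible and $\|T_S(\zeta)^{-1}\|\le C$ whenever $I\preceq S\preceq\kappa I$ and $|\zeta|\le R$.*

*(b) Near $\zeta=1$ the matrix $I-F$ is invertible and $T_S=(I-F)(S-\Psi)$, where $\Psi$ is analytic and independent of $S$, with $\Psi(1)=0$ and $\Psi'(1)=\phi'(1)W$.*

*Proof.* (a) Put $\chi=(1-\lambda\zeta)/(1+\lambda\zeta)$. Then $\operatorname{Re}\chi>0$ and $(\phi-\phi_-)/(\phi-\phi_+)=\chi^2$. For $\phi_-\le a<b\le\phi_+$ let $f_{a,b}=(\phi-b)/(\phi-a)$. Write $a=(1-\alpha)\phi_-+\alpha\phi_+$ and $b=(1-\beta)\phi_-+\beta\phi_+$, with $0\le\alpha<\beta\le1$. Then

$$\chi f_{a,b}=\frac{1-\beta}{1-\alpha}\,\chi+\frac{\beta-\alpha}{1-\alpha}\cdot\frac1{(1-\alpha)\chi+\alpha/\chi},$$

which has positive real part.

Since $\phi_-\le1$, this applies to $f=f_{1,\phi_+}$. The matrix $fF$ is normal, with eigenvalues $f_{\gamma,(1+\eta)\gamma}$ for $\gamma\in\sigma(\Gamma)\subseteq[\phi_-,\kappa]$. By compactness in $(\zeta,\gamma)$, there is $\delta_0=\delta_0(\kappa,w,R)>0$ such that

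$$\operatorname{Re}\,(u^*\chi fFu)\ge\delta_0\|u\|^2\qquad(|\zeta|\le R).$$

Likewise $|\chi f|$ and $\|F\|$ are bounded in terms of $\kappa,w,R$.

Suppose $T_Sv=e$ and put $u=(\kappa I-S)v$. Then $u^*(S-I)v=v^*(\kappa I-S)(S-I)v\ge0$. Multiply $(S-I)v+Fu=e$ by $\chi fu^*$ and take real parts. This gives $\delta_0\|u\|\le|\chi f|\,\|e\|$. The identity $(\kappa-1)v=u+e-Fu$ now proves (a).

(b) We have $F(1)=I/\kappa$, and the factorization holds with $\Psi=(I-F)^{-1}(I-\kappa F)$. Thus $\Psi(1)=0$. By (6), logarithmic differentiation at $\phi=0$ gives

$$\kappa\frac{dF}{d\phi}=\Big(-1+\frac1{\phi_+}\Big)I+\frac\eta{1+\eta}\Gamma^{-1}=-\frac{\kappa-1}{\kappa}W.$$

Hence $d\Psi/d\phi=W$ at $\phi=0$. □

**Lemma 3.4.** *Let $w\ge2-1/\kappa$ and $1<R<1/\lambda$. There is $C=C(\kappa,w,R)$ such that, on $\mathcal C(\kappa,w,d)$, the method (8)–(9) satisfies*

$$\|y_k-y_*\|\le C^{d+1}(k+1)R^{-k}\|y_*\|.$$

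*Proof.* The constant $C$ may grow from line to line. Let the columns of $U$ be an orthonormal basis of $\mathcal N(H)$, and put

$$S=H+UU^T,\qquad G=T_S^{-1}(I-F).$$

By Lemma 3.3, $G$ is analytic with $\|G\|\le C$ on $|\zeta|\le R$, and $G=(S-\Psi)^{-1}$ near $1$. Since $SU=U$ and $U^Th=0$, the functions

$$Z(\zeta)=\frac{I-U^TGU}{1-\zeta},\qquad b(\zeta)=\frac{U^TGh}{1-\zeta}$$

are analytic, and

$$Z(1)=U^TG'(1)U=\phi'(1)U^TWU\succeq\frac{\phi'(1)}{w}I.$$

Define

$$\pi=\frac{\det Z}{\det Z(1)},\qquad V=\pi Gh+\frac{GU\operatorname{adj}(Z)\,b}{\det Z(1)}.$$

If $H$ is nonsingular, take $\pi=1$ and $V=Gh$. On $|\zeta|=R$ we have $|\pi|\le C^{d+1}$ and $\|V\|\le C^{d+1}\|h\|$.

The definitions of $Z$ and $b$ give $(I-GUU^T)V=\pi Gh$. Also $T_H=T_S(I-GUU^T)$. Therefore

$$T_HV=\pi(I-F)h.\tag{12}$$

By (10), $V=\pi P$. The Taylor coefficients of $\pi$ are real, so the Taylor polynomial $V_k$ of $V$ of degree $k$ has its coefficients in $\operatorname{span}(p_1,\dots,p_k)$.

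Near $1$, (12) reads $(H-\Psi)V=\pi h$. Evaluating and differentiating at $1$, we obtain

$$HV(1)=h,\qquad \phi'(1)WV(1)=H\big(V'(1)-\pi'(1)V(1)\big).$$

Take $z=V_k(1)$ and $x=(V_k'(1)-\pi'(1)V_k(1))/\phi'(1)$. By Cauchy's estimates on $|\zeta|=R$,

$$\|h-Hz\|+\|Wz-Hx\|\le C^{d+1}(k+1)R^{-k}\|h\|.$$

Up to a factor $\sqrt2$, the same bound holds for a minimizer $(z,x)$ of (9).

For this minimizer, $y_k=B^TBW^{1/2}x\in\mathcal R(B^T)$ and

$$W^{1/2}B^TB(y_*-y_k)=(h-Hz)+HW^{-1}(Wz-Hx).$$

By (5), $\|y_*-y_k\|\le\|B^TB(y_*-y_k)\|$ and $\|h\|\le\kappa w\|y_*\|$. The lemma follows. □

We turn to the lower bound. The next lemma restricts the vectors on which a method learns $B^TB$.

**Lemma 3.5.** *Suppose a method of cost $k$ satisfies (11). Let $(B_0,Q_0,q_0)\in\mathcal C(\kappa,w,d)$ have $n_0$ unknowns, with $\sigma(Q_0)\subseteq\{1,w\}$. Then there are $v_1,\dots,v_k,\hat y\in\mathbb R^{n_0}$ with the following properties.*

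*(a) Each $v_j$ lies in $\mathcal K_{j-1}$, where $\mathcal K_j$ is the smallest $Q_0$-invariant subspace containing $B_0^Tq_0$ and $B_0^TB_0v_1,\dots,B_0^TB_0v_j$.*

*(b) If $(B_1,Q_0,q_1)\in\mathcal C(\kappa,w,d)$ satisfies*

$$B_1^Tq_1=B_0^Tq_0,\qquad\|q_1\|=\|q_0\|,\qquad B_1^TB_1v_j=B_0^TB_0v_j\quad(1\le j\le k),\tag{13}$$

*then $\|\hat y-B_1^\dagger q_1\|\le E\|B_1^\dagger q_1\|$.*

*Proof.* We first build a procedure which satisfies (11) and uses only $Q$, $B^Tq$, $\|q\|$ and $k$ products with $B^TB$.

Let $\mathcal G=[B,q]^T[B,q]$, whose last column is known. Run the given method with $m=n+k+1$, and maintain:

- a subspace $\mathcal V\subseteq\mathbb R^{n+1}$ on which $\mathcal G$ is known;
- a subspace $\mathcal Z\subseteq\mathbb R^m$ of dimension at most $k$;
- a linear map $J:\mathcal V\to\mathcal Z^\perp$ with $(Ju)^TJu'=u^T\mathcal Gu'$.

Since $\mathcal G\succeq0$ and $\dim\mathcal Z^\perp\ge n+1$, such a map extends to any larger $\mathcal V$. All choices are made by a fixed rule.

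Initially $\mathcal Z=\{0\}$, and $\mathcal V$ is spanned by the last coordinate vector, whose image under $J$ is supplied as the right-hand side. To answer a request for $Bv$, compute $B^TBv$, add $(v,0)$ to $\mathcal V$, extend $J$, and return $J(v,0)$. To answer a request for $B^Tx$, write $x=Ju+x'$ with $u\in\mathcal V$ and $x'\perp J\mathcal V$. Add $x'$ to $\mathcal Z$ and return the first $n$ entries of $\mathcal Gu$.

At the end, extend $J$ to a matrix $[\tilde B,\tilde q]$ with $J^TJ=\mathcal G$. All answers are correct for $(\tilde B,Q,\tilde q)$. Membership in the class and the minimum norm solution depend only on $Q$ and $\mathcal G$, so the output satisfies (11).

Now run this procedure with $Q=\operatorname{diag}(I_{n_0+k},wI_{n_0+k})$. We define an isometry $U$ with $QU=UQ_0$ successively on $\mathcal K_0,\mathcal K_1,\dots$. Choose it on $\mathcal K_0$ and supply the data $UB_0^Tq_0$ and $\|q_0\|$.

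Write the $j$th query as $Uv_j+v_j'$, with $v_j\in\mathcal K_{j-1}$ and $v_j'\perp U\mathcal K_{j-1}$. Extend $U$ to $\mathcal K_j$ with range orthogonal to $v_1',\dots,v_j'$, and answer $UB_0^TB_0v_j+Qv_j'$. The extension exists because each eigenspace of $Q$ has dimension at least $n_0+k$. Finally extend $U$ in the same way to $\mathbb R^{n_0}$. Let $y$ be the output, and put $\hat y=U^Ty$.

If (13) holds, all data and answers are correct for

$$B=\begin{pmatrix}B_1U^T\\ Q^{1/2}(I-UU^T)\end{pmatrix},\qquad q=\begin{pmatrix}q_1\\0\end{pmatrix}.$$

The projector $UU^T$ commutes with $Q$, so $Q^{-1}B^TB$ is similar to $Q_0^{-1}B_1^TB_1\oplus I$. Thus the problem belongs to the class. Since $B^\dagger q=UB_1^\dagger q_1$, (11) gives (b). □

The hard problems are built from the following $2\times2$ matrix function. From here on, $W$, $H$ and $h$ refer to this construction.

**Lemma 3.6.** *Let $W=\operatorname{diag}(1/w,1)$. There is a $2\times2$ matrix function $H(\xi)=H_{-1}\xi^{-1}+H_0+H_1\xi$ such that:*

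*(a) $\operatorname{rank}H_{-1}\le1$;*

*(b) for $|\xi|=1$, $H(\xi)$ is real symmetric and $I\preceq H(\xi)\preceq\kappa I$;*

*(c) there are linearly independent complex row vectors $a,b$ with $aH(\lambda^2)=0$ and $bH(\lambda^2)=aW$.*

*Proof.* Put

$$(s_1,s_2)=\frac{2\kappa}{\kappa w+1}(1,w)\ \ \text{ if } w\le2-\frac1\kappa,\qquad (s_1,s_2)=\Big(1,\frac\kappa c\Big)\ \ \text{ otherwise}.$$

In both cases

$$1\le s_1\le s_2\le\kappa,\qquad s_1s_2=\frac\kappa c,\qquad \frac1{s_1}+\frac w{s_2}=\frac1\kappa+w.\tag{14}$$

Only the inequality $s_2\le\kappa$ in the first case needs comment. There $\kappa\ge1/(2-w)$, so $\kappa w+1\ge2/(2-w)\ge2w$.

For $\xi=e^{2i\theta}$ define

$$H(\xi)=\operatorname{diag}(s_1,1)+vv^T,\qquad v=\big(\sqrt{\kappa-s_1}\,\sin\theta,\ \sqrt{s_2-1}\,\cos\theta\big)^T.$$

The vector $e^{i\theta}v$ is a polynomial in $\xi$ of degree at most one. This gives the required form of $H$, and (a). Direct expansion shows that

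$$\det\big(H-\operatorname{diag}(x_1,x_2)\big)=\cos^2\theta\,(s_1-x_1)(s_2-x_2)+\sin^2\theta\,(\kappa-x_1)(1-x_2).\tag{15}$$

For real $\theta$ we have $H\succeq I$. The matrix $\kappa I-H$ has nonnegative diagonal entries, and its determinant is nonnegative by (15). This proves (b).

At $\xi=\lambda^2=\rho(c)$,

$$\tan^2\theta=-\Big(\frac{1-\xi}{1+\xi}\Big)^2=-\frac1c.$$

By (14) and (15), the constant and linear terms of $\det(H(\lambda^2)-\mu W)$ in $\mu$ therefore vanish. Thus $N=H(\lambda^2)W^{-1}$ satisfies $N^2=0$. Also $N\ne0$, since $vv^T$ has rank at most one. Choose $b$ with $a:=bN\ne0$. Then $aN=0$, and (c) follows. □

Fix $k$ and put $M=2k+1$. Consider the real $2\times4$ matrix functions on the $M$th roots of unity, with norm

$$\|u\|^2=\frac1M\sum_{\xi^M=1}\|u(\xi)\|_F^2.$$

We identify this space isometrically with $\mathbb R^{8M}$. Left multiplication by $H(\xi)$ and by $W$ defines symmetric operators, again denoted by $H$ and $W$. Let $h=[I_2,0]$ and $g=[0,I_2]$ be constant functions, so that $\|h\|=\|g\|=\sqrt2$.

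Call $p_1,\dots,p_k$ *admissible* if each $p_j$ lies in the smallest $W$-invariant subspace containing $h,g,Hp_1,\dots,Hp_{j-1}$.

**Lemma 3.7.** *Let $p_1,\dots,p_k$ be admissible, let $\mathcal S=\operatorname{span}(Hp_1,\dots,Hp_k)$, and let $\tilde h=h-sg$ for some $s\in\mathbb R$. Put*

$$t_1=\operatorname{dist}(\tilde h,\mathcal S),\quad t_2=\operatorname{dist}(g,\mathcal S+\mathbb R\tilde h),\quad t_3=\operatorname{dist}(WH^{-1}\tilde h,\mathcal S+\mathbb R\tilde h+\mathbb Rg).$$

*Then $t_1t_2>0$, and*

$$\max(t_1,t_2t_3)\ge c_0M^{-3/4}\lambda^k,$$

*where $c_0>0$ depends only on $\kappa$ and $w$.*

*Proof.* There are $z_1,z_2,z_3\in\operatorname{span}(p_1,\dots,p_k)$ and real $\alpha,\beta,\gamma$ such that

$$u_1=\tilde h-Hz_1,\qquad u_2=g-\alpha\tilde h-Hz_2,\qquad u_3=Wz_1-\beta\tilde h-\gamma g-Hz_3$$

satisfy $\|u_1\|=t_1$, $\|u_2\|=t_2$ and $\|u_3\|\le t_3+t_1$. The last bound uses $\|WH^{-1}\tilde h-Wz_1\|\le\|u_1\|$.

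By admissibility,

$$p_j=C_j+\sum_{i<j}\Lambda_{ji}Hp_i\tag{16}$$

with constant $2\times4$ matrices $C_j$ and constant $2\times2$ matrices $\Lambda_{ji}$. Use (16) to extend $p_j$ to all $\xi\ne0$. Each $u_i$ then becomes a Laurent polynomial with exponents in $[-k,k]$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\max_{|\xi|=1}\|u_i(\xi)\|_F\le\sqrt M\,\|u_i\|.\tag{17}$$

Take $a,b$ from Lemma 3.6, and $l\in\{1,2\}$ with $a_l\ne0$. Form the $3\times4$ matrix with rows

$$au_1,\qquad au_2,\qquad au_3+bu_1.$$

Let $\Delta(\xi)$ be its minor in columns $1,2,2+l$.

*The value at $\lambda^2$.* By Lemma 3.6(c), all terms containing $z_1,z_2,z_3$ cancel at $\xi=\lambda^2$. The three rows become

$$a\tilde h,\qquad ag-\alpha a\tilde h,\qquad b\tilde h-\beta a\tilde h-\gamma ag.$$

Since $\tilde h=[I_2,-sI_2]$ and $g=[0,I_2]$, row operations give

$$|\Delta(\lambda^2)|=|a_l|\,|a_1b_2-a_2b_1|>0.\tag{18}$$

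This number depends only on $\kappa$ and $w$.

*The pole at zero.* Let $\mathbf H=I_k\otimes H(\xi)$, let $\mathbf C$ be the block column of the $C_j$, and let $\Lambda=(\Lambda_{ji})$ be strictly block lower triangular. By (16), the block column of the $Hp_j$ is $(I-\mathbf H\Lambda)^{-1}\mathbf H\mathbf C$. Hence our $3\times4$ matrix equals

$$C_0+L(I-\mathbf H\Lambda)^{-1}\mathbf H\mathbf C$$

for some constant matrices $C_0$ and $L$. Let $\Pi$ select the three columns. Since $\det(I-\mathbf H\Lambda)=1$, the Schur complement formula gives

$$\Delta=\det\begin{pmatrix}I-\mathbf H\Lambda&-\mathbf H\mathbf C\Pi\\ L&C_0\Pi\end{pmatrix}.$$

The only negative power in this matrix is $\xi^{-1}$, and its coefficient has rank at most $k$ by Lemma 3.6(a). Expand the determinant by multilinearity in the rows. Every term taking more than $k$ rows from that coefficient vanishes. Thus $\xi^k\Delta(\xi)$ is a polynomial.

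The maximum principle, Hadamard's inequality and (17) now give

$$\lambda^{2k}|\Delta(\lambda^2)|\le\max_{|\xi|=1}|\Delta(\xi)|\le C(\kappa,w)\,M^{3/2}\,t_1t_2(t_3+t_1).$$

By (18), $t_1t_2>0$. Since $t_2\le\sqrt2$, we have $t_1t_2(t_3+t_1)\le(1+\sqrt2)\max(t_1,t_2t_3)^2$, which finishes the proof. □

**Theorem 3.8.** *Let $\kappa>1$ and $w\ge1$, and let $d\ge1$ be a fixed integer. The optimal worst-case error of deterministic methods satisfies*

$$\lim_{k\to\infty}E_k(\kappa,w,d)^{1/k}=\lambda(\kappa,w)=\begin{cases}\rho(\kappa w), & w\le 2-1/\kappa,\\[1mm] \sqrt{\rho\big(\kappa-(\kappa-1)/w\big)}, & w\ge 2-1/\kappa.\end{cases}$$

*The methods of Section 2 attain this factor.*

*Proof.* For $w\le2-1/\kappa$, the upper bound is the Chebyshev estimate in Section 2. Otherwise it follows from Lemma 3.4 by letting $R\uparrow1/\lambda$.

For the lower bound, we construct three problems of nullity one which a given method cannot distinguish.

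Fix $1<\kappa'<\kappa$. Take the operators $H,W$ constructed above for $(\kappa',w)$, and multiply $H$ by $\sqrt{\kappa/\kappa'}$. Its spectrum now lies in $[\sqrt{\kappa/\kappa'},\sqrt{\kappa\kappa'}]\subset(1,\kappa)$. The scaling preserves admissibility, $t_1$ and $t_2$, and changes $t_3$ by a constant factor. So Lemma 3.7 still holds, with $\lambda'=\lambda(\kappa',w)$ and another constant. All constants below are independent of $k$.

For $\varepsilon>0$ and a symmetric matrix $K$ near $H^{-1}$, put

$$Q_0=\operatorname{diag}(W^{-1},1),\qquad B_K=K^{-1/2}\,[\,I,\ \varepsilon Kg\,]\,Q_0^{1/2},\qquad q_K=K^{1/2}h.$$

The matrix $B_K$ has nullity one, and

$$B_KQ_0^{-1}B_K^T=K^{-1}+\varepsilon^2K^{1/2}gg^TK^{1/2}.$$

We can therefore fix $\varepsilon,\delta>0$ so small that $0\prec K\preceq I$ and $(B_K,Q_0,q_K)\in\mathcal C(\kappa,w,1)$ whenever $\|K-H^{-1}\|\le\delta$.

In the coordinates $Q_0^{1/2}y=(z,\tau)$, the equation $B_Ky=q_K$ reads $z+\varepsilon\tau Kg=Kh$, and $\|y\|^2=z^TWz+\tau^2$. The minimum norm solution thus satisfies

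$$z=K(h-\varepsilon\tau g),\qquad \tau=\varepsilon(Kg)^TWz.\tag{19}$$

Comparison with the solution having $\tau=0$ shows that its norm is at most $\sqrt2$. The Gram matrix of $[B_KQ_0^{-1/2},q_K]$ is

$$\begin{pmatrix}K^{-1}&\varepsilon g&h\\ \varepsilon g^T&\varepsilon^2g^TKg&\varepsilon g^TKh\\ h^T&\varepsilon g^TKh&h^TKh\end{pmatrix}.\tag{20}$$

Let a method of cost $k$ satisfy (11), and apply Lemma 3.5 to the problem with $K=H^{-1}$. Let $p_j$ be the first block of $Q_0^{1/2}v_j$. By (20) and induction, the first block of every vector in $\mathcal K_j$ lies in the smallest $W$-invariant subspace containing $h,g,Hp_1,\dots,Hp_j$. Hence $p_1,\dots,p_k$ are admissible.

Let $y_0$, with coordinates $(z_0,\tau_0)$, be the minimum norm solution for $K=H^{-1}$. Apply Lemma 3.7 with $\tilde h=h-\varepsilon\tau_0g$, so that $z_0=H^{-1}\tilde h$.

Orthonormalize the projections of $\tilde h$, $g$, $Wz_0$ onto $\mathcal S^\perp$, in this order, obtaining $e_1,e_2,e_3$. If $t_3=0$, take any unit vector $e_3\in\mathcal S^\perp$ orthogonal to $e_1$ and $e_2$. Then

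$$e_1^T\tilde h=t_1,\qquad e_2^Tg=t_2,\qquad e_3^TWz_0=t_3,\qquad e_2^T\tilde h=e_3^T\tilde h=e_3^Tg=0.$$

For $i=1,2$ set

$$K_i=H^{-1}+\delta(e_ie_3^T+e_3e_i^T),$$

and let $y_i$, with coordinates $(z_i,\tau_i)$, be the corresponding minimum norm solution.

The perturbation has norm $\delta$ and vanishes on $\mathcal S$, so $K_i^{-1}p_j=Hp_j$ for all $j$. Since $e_3\perp h,g$, it leaves $h^TKh$, $g^TKh$ and $g^TKg$ unchanged. By (20), condition (13) holds for both perturbed problems. Lemma 3.5(b) gives

$$\|y_i-y_0\|\le2\sqrt2\,E,\qquad i=1,2.\tag{21}$$

For $i=1$ we have $K_1\tilde h=z_0+\delta t_1e_3$. The first equation in (19) gives

$$z_1-z_0+\varepsilon(\tau_1-\tau_0)K_1g=\delta t_1e_3.$$

By (21), $t_1\le CE$.

For $i=2$ we have $K_2\tilde h=z_0$ and $K_2g=H^{-1}g+\delta t_2e_3$. Hence $z_2=z_0-\varepsilon(\tau_2-\tau_0)K_2g$, and the second equation in (19) gives

$$(\tau_2-\tau_0)\big(1+\varepsilon^2(K_2g)^TWK_2g\big)=\varepsilon\delta\,t_2t_3.$$

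By (21), $t_2t_3\le CE$.

Lemma 3.7 now yields $E\ge c_1(2k+1)^{-3/4}(\lambda')^k$, where $c_1>0$ is independent of $k$ and of the method. Thus $\liminf E_k^{1/k}\ge\lambda(\kappa',w)$. Since $\lambda$ is continuous, letting $\kappa'\uparrow\kappa$ completes the proof. □

**Corollary 3.9.** *Let $\kappa>1$ and $w>1$. Then*

$$\rho(\kappa)<\lambda(\kappa,w)<\sqrt{\rho(\kappa)},$$

*and $\lambda(\kappa,w)<\rho(\kappa w)$ exactly when $w>2-1/\kappa$. For fixed $w$, the asymptotic number of steps per digit, relative to the factor $\rho(\kappa)$, satisfies*

$$\lim_{\kappa\to\infty}\frac{\log\rho(\kappa)}{\log\lambda(\kappa,w)}=\begin{cases}\sqrt w,&w\le2,\\ 2\sqrt{1-1/w},&w\ge2.\end{cases}$$

*Proof.* The number $c$ in (4) increases strictly with $w$ and stays below $\kappa$, and $\lambda(\kappa,1)=\rho(\kappa)$. The first expression in (4) exceeds the second by $(\kappa w+1-2\kappa)^2/(4\kappa w)$. Finally, $\log\rho(x)\sim-2/\sqrt x$ as $x\to\infty$. □

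**Remark 3.10.** Theorem 3.8 remains true for $d=1$ if the method is also given a unit vector within a fixed positive angle of the missed null vector. Indeed, $\mathcal N(B_K)$ is spanned by $(-\varepsilon W^{1/2}Kg,1)$, and $\varepsilon$ may be arbitrarily small. In Lemma 3.5, add the last coordinate vector to $\mathcal K_0$ and give its image under $U$ to the method. The vectors $p_j$ are still admissible, and the rest of the proof is unchanged.

**Remark 3.11.** The hard problems have dimension proportional to $k$ and depend on the method. The proof does not cover randomized methods. We have not studied rounding errors in (8)–(9).

## 4. Examples

**Example 4.1.** The coefficients in (9) depend on $B$, and this dependence is necessary. Consider any scheme whose output is a linear combination of vectors

$$f_0(Q)\,B^TB\,f_1(Q)\cdots B^TB\,f_j(Q)\,B^Tq,\qquad j\le k,$$

with coefficients and functions chosen independently of $B$ and $q$. This includes USSOR started from zero, with constant or varying parameters chosen from $\kappa$ and $w$.

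For $0\le s\le1$ take

$$Q=\operatorname{diag}(1,w),\qquad B=\begin{pmatrix}b^T\\0\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix},\qquad b=\big(\sqrt{1-s},\ \sqrt{\kappa ws}\big)^T.$$

These problems lie in $\mathcal C(\kappa,w,1)$, and $y_*=b/\mu$, where $\mu=\|b\|^2=1+(\kappa w-1)s$.

Each number $b^Tf(Q)b$ is affine in $s$. The output is therefore $y=\operatorname{diag}(\pi_1(s),\pi_2(s))\,b$, with polynomials $\pi_1,\pi_2$ of degree at most $k$. The vector $a=(\sqrt{1-s},\sqrt{s/(\kappa w)})^T$ has norm at most one, and

$$\mu\,a^T(y_*-y)=1-\mu\big((1-s)\pi_1(s)+s\pi_2(s)\big).$$

The right side is a polynomial in $\mu$ of degree at most $k+2$, with value one at zero. By Chebyshev's theorem its modulus is at least $\rho(\kappa w)^{k+2}$ somewhere in $[1,\kappa w]$. Since $\|y_*\|=\mu^{-1/2}$,

$$\max_{0\le s\le1}\frac{\|y-y_*\|}{\|y_*\|}\ge\frac{\rho(\kappa w)^{k+2}}{\sqrt{\kappa w}}.$$

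So for $w>2-1/\kappa$, no such scheme attains the optimal factor.

**Example 4.2.** Table 1 evaluates the formulas for $\kappa=100$, where the threshold is $w=1.99$. The entries are theoretical values and do not come from runs. Here USSOR reaches some least squares solution with factor $\rho(\kappa)=0.8182$, and two consecutive solves have factor $\sqrt{\rho(\kappa)}=0.9045$.

Table 1: Worst-case factors for the minimum norm solution, for $\kappa=100$ and fixed $d\ge1$

| $w$ | 1 | 1.5 | 1.99 | 4 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Unpreconditioned, $\rho(\kappa w)$ | 0.8182 | 0.8490 | 0.8676 | 0.9048 | 0.9802 | 1 |
| Optimal, $\lambda(\kappa,w)$ | 0.8182 | 0.8490 | 0.8676 | 0.8907 | 0.9041 | 0.9045 |
| $\log\rho(\kappa)/\log\lambda(\kappa,w)$ | 1.00 | 1.23 | 1.41 | 1.73 | 1.99 | 2 |
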